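# Storage and Computation in Quantum Sensing of Detuned Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit coupled to a quantum processor learns a field with $N$ known frequencies to precision $1/z$ in time $\widetilde\Theta(\sqrt N z)$, the generalized Heisenberg limit. If the frequencies are equally spaced, a bank of qubits that only stores the sensor's state does equally well. We ask whether the processor ever has to compute, and show that the answer depends on how far the frequencies lie from a grid. We detune each frequency by a known random amount of size $\eta$. We give the sensor any number of $b$-qubit modules, with persistent memory, classical communication, and an unrestricted quantum computer for readout. The optimal sensing time is then

$$\widetilde\Theta\Big(\sqrt N z+\frac{Nz^2}{\sqrt{b(N+z^2)}+1/\eta}\Big).$$

Thus a small known detuning removes the whole advantage of storage, and the generalized Heisenberg limit then requires entangling gates across $\widetilde\Omega(\min\{N,z^2\})$ qubits. Under constant sensor noise and constant detuning, storage is held to the standard quantum limit. Detuning has the opposite effect on matched filtering, whose optimal time we also determine. Once $\eta\ge 1/z$, one qubit with $\pi$-pulses measures every template in time $\widetilde O(z)$, a factor $\sqrt N$ below the limit that holds on a grid.

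## I. Introduction

A qubit can learn an oscillating field faster when it is attached to a quantum computer. Kannan, Venkatesh and Cotler [1] made this precise for fields with $N$ known frequencies. At precision $1/z$, a bare qubit produces a reusable estimate of the spectrum in time $\widetilde\Theta(\min\{\sqrt Nz^2,Nz\})$, the AC Heisenberg limit. Their quantum computational spectroscopy (QCS) reaches the generalized Heisenberg limit (GHL) $\widetilde\Theta(\sqrt Nz)$ and tolerates sensor noise. Liu et al. [2] obtained the same speedup for learning all amplitudes. These works follow the search speedup of Ref. [3], whose discrete version needs no ancillas [2, 4].

It is less clear what the ancillas are needed for. The lower bounds of Ref. [1] that separate conventional sensing from QCS forbid quantum memory between shots. The bound of Ref. [2] allows ancillas, but only separable controls between them and the sensor. Neither covers a protocol that swaps the sensor's state into storage and brings it back later. This gap matters: Ref. [2] shows that for equally spaced frequencies, SWAP gates alone attain the GHL and generate no entanglement. To our knowledge, no spectrum was known for which the GHL requires entangling gates.

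We ask how these limits change when the frequencies are moved slightly off the grid, by amounts that the experimenter knows exactly. The algorithms of Ref. [1] are insensitive to such a change, but the optimal sensing times are not. We determine them up to logarithms for every size of detuning, for storage, for processors of every size, and for matched filtering.

The main obstacle is a lower bound for unlimited memory that is never reset. Existing bounds for learning with limited quantum memory restrict its total size [5, 6]. Fisher information alone is also inadequate, since it overstates what a small register learns about many phases [7]. We prove an information inequality that charges separately for carrying a module's state forward and for exposing it to the field. Its proof continues the likelihood to complex phases.

## II. Modular formulation of AC sensing

As in Ref. [1], the sensor Hamiltonian is $\frac12B_A(t)Z$. Here $B_A(t)=A^Tf(t)$, the vector $f(t)\in\mathbb R^{2N}$ lists the functions $\cos\omega_jt$ and $\sin\omega_jt$, and $\|A\|_2\le1$. The nominal frequency spacing and the observable norm are both one, and $z=1/\epsilon\ge100$.

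**Definition 1 (Detuned spectrum).** For $0<\eta\le1/2$, let $\omega_j=j+\eta\xi_j$ for $j=1,\dots,N$, where the $\xi_j$ are independent and uniform on $[-1/2,1/2]$. The protocol knows the frequencies.

The *reusable* problem asks for a classical record from which $K^TA$ can be estimated to error $\epsilon$, with probability $0.9$, for any $K$ with $\|K\|_2\le1$ supplied after sensing. In the *matched* problem, $K$ is given beforehand. Repetition and medians extend either guarantee to many observables.

**Definition 2 (Modular protocol).** A $b$-modular protocol has any finite number of modules of $b$ qubits, initially in a product state, and a readout computer of unlimited size. Each step is chosen from the full classical record and is one of the following.

1. Expose one qubit of one module to the field for a time interval.
2. Apply any quantum instrument to one module, or to the readout computer.
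3. Hand the entire content of a module to the readout computer and reinitialize the module.

Only one qubit is exposed at a time. The wall-clock time $T_{\rm wall}$ is the elapsed time, and the interrogation time $T_{\rm int}$ is the total length of the exposures.

We call the case $b=1$ *storage*. It contains conventional protocols, SWAP protocols, weak measurements, and collective measurements on stored qubits. In general, $b$ is the number of qubits that can be processed jointly and then returned to the sensor.

"With high probability" refers to the detunings and means probability $1-o(1)$ as $N\to\infty$. Tildes hide powers of $\log(Nz)$. Table I summarizes the noiseless results.

| Detuning | Reusable, storage | Reusable, $b\le N$ | Matched, worst template |
|---|---|---|---|
| $\eta\le 1/(Nz)$ | $\sqrt Nz$ | $\sqrt Nz$ | $\sqrt Nz$ |
| $1/(Nz)\le\eta\le1/(\sqrt Nz)$ | $\sqrt Nz$ | $\sqrt Nz$ | $\sqrt{z/\eta}$ |
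| $1/(\sqrt Nz)\le\eta\le1/z$ | $N\eta z^2$ | $\min\{N\eta z^2,Nz/\sqrt b\}$ | $\sqrt{z/\eta}$ |
| $\eta\ge1/z$ | $Nz$ | $Nz/\sqrt b$ | $z$ |

*Table I. Optimal wall-clock times for $z\ge\sqrt N$, up to logarithms.*

## III. Sensing with modules

### A. Two protocols

On a grid the field is periodic. A stored qubit that returns to the sensor for the same short slot of every period therefore accumulates phase coherently, and $O(N)$ slots sample the whole waveform. This is the mechanism behind the SWAP protocol of Ref. [2]. Detuning shifts the relative phases of the frequencies from one period to the next, so the accumulation must stop after about $1/\eta$ periods. Averaging such rounds takes time $\widetilde O(\sqrt Nz+N\eta z^2)$.

The second protocol ignores periodicity. A $b$-qubit module runs $b-1$ pulse sequences in superposition, at about $\sqrt b$ times the cost of one. This is a restriction of the algorithms of Refs. [1, 2] to a small register. We show that the better of these two protocols is always optimal.

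**Theorem 1 (Modular Heisenberg limit).** *With high probability, for all $b\ge1$, the optimal wall-clock time of a $b$-modular protocol for the reusable problem is*

$$\widetilde\Theta\Big(\sqrt N z+\frac{Nz^2}{\sqrt{b(N+z^2)}+1/\eta}\Big).\tag{1}$$

*The lower bound has three extensions.*

*(i) Its second term also bounds $T_{\rm int}$, provided $T_{\rm wall}$ is polynomial in $Nz$.*

*(ii) It persists if $c\min\{N,z^2\}$ two-qubit gates between modules are allowed, for a small constant $c>0$.*

*(iii) For $z\ge6\sqrt N$, it applies to the fixed task of estimating all $2N$ amplitudes to error $\epsilon$.*

For $\eta\ge(N+z^2)^{-1/2}$, unlimited storage is no better than a bare qubit, up to logarithms. In this regime the speedup of $b$-qubit modules is $\sqrt b$, however many modules there are, until it saturates at $b\approx\min\{N,z^2\}$.

### B. Optimality and noise

The lower bound depends on the spectrum only through how strongly a signal can concentrate in time. Let $\lambda(\ell)$ be the largest value of $\int_EB_u^2\,dt$ over unit vectors $u$ and sets $E$ of measure $\ell$. On a grid, a periodic pulse gives $\lambda(\ell)\approx N\ell$. Off the grid, we show that $\lambda(\ell)=\widetilde O(\ell+1/\eta)$.

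Now cut each module's exposures into segments of length $\ell$. Carrying the module across a cut is worth at most $O(b)$ bits. Within a segment, a Gaussian change of $A$ with variance $\sigma^2$ is dominated by white noise of intensity $\sigma^2\lambda(\ell)$. We prove that the two costs add, so information arrives at a rate $O(b/\ell+\sigma^2\lambda(\ell))$. Optimizing $\ell$ gives Eq. (1).

Next let the exposed qubit depolarize at rate $\gamma$ while stored qubits remain noiseless, as in Ref. [1].

**Theorem 2 (Storage under noise).** *With high probability, for all $0\le\gamma\le1$, the optimal wall-clock time of a storage protocol for the reusable problem is*

$$\widetilde\Theta\Big(\sqrt Nz+\gamma z^2+\frac{Nz^2}{\min\{\sqrt{N+z^2},\,1/\gamma\}+1/\eta}\Big).\tag{2}$$

*The last two terms also bound $T_{\rm int}$ when $T_{\rm wall}$ is polynomial in $Nz$.*

QCS has interrogation time $\widetilde O(\sqrt Nz+\gamma z^2)$ [1]. On a grid, storage matches this noise-robust scaling. At constant $\gamma$ and $\eta$, storage needs time $\widetilde\Theta(Nz^2)$, the standard quantum limit.

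The same inequality settles the case of one processor on any spectrum.

**Theorem 3 (One module).** *Suppose the frequencies are at least $1/2$ from zero and from each other. With a single module of $k$ qubits, the optimal wall-clock time for the reusable problem is $\widetilde\Theta\big(\sqrt Nz+Nz^2/\sqrt{k(N+z^2)}\big)$. The lower bound has no logarithmic loss.*

At $k=1$, this extends the standard-precision AC Heisenberg limit, proved in Ref. [1] for nonadaptive protocols, to adaptive ones.

## IV. Matched spectroscopy off the grid

On a grid, Ref. [1] shows that some templates require wall-clock time $\Omega(\sqrt Nz)$ with any quantum memory. It also shows that one ancilla lowers the interrogation time to $\widetilde O(z)$, which a bare qubit cannot match. The hard templates are periodic pulses, the same waveforms that make storage useful. Detuning destroys them.

**Theorem 4 (Detuned matched limit).** *With high probability, one qubit with $\pi$-pulses solves the matched problem for every template in time*

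$$\widetilde O\big(z+\min\{\sqrt Nz,\ \sqrt{z/\eta}\}\big).\tag{3}$$

*For some template, every protocol with arbitrary quantum memory needs this much wall-clock time, without the logarithms. If $\eta\ge1/z$ and $T_{\rm wall}$ is polynomial in $Nz$, every unit template requires $T_{\rm int}=\widetilde\Omega(z)$.*

For $\eta\ge1/z$, quantum memory therefore gives no polynomial advantage in matched filtering, by either measure of time. The $\sqrt Nz$ limit for a known waveform [1, 2] is a worst case over spectra. The upper bound adapts Kashin's equivalence of $L^1$ and $L^2$ norms on random subspaces [8, 9].

## V. Outlook

One property of the spectrum, its ability to form recurring pulses, controls both results. Where pulses recur, storage reaches the GHL and matched filtering is hard. Where they do not, matched filtering is easy and the GHL requires computation.

We leave three questions open. Our information inequality holds for every spectrum, but we evaluate it only for random detunings and have no explicit spectrum with the full separation. Theorem 2 covers only $b=1$, and larger modules may use error correction. Finally, our protocols assume arbitrarily fast control, and a limit on the switching rate may change the tradeoffs.

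---

# Appendices

Appendix A fixes notation and states the facts we use. Appendix B gives two subroutines, and Appendix C proves the upper bounds. Appendix D proves the lower bounds. The proofs of two lemmas on random spectra are deferred to Appendix E.

## Appendix A. Signal model and preliminaries

Set $L=\log(Nz)$, $Q=8N$ and $\delta=2\pi/Q$. Let $T_0=(Nz)^a$ for any fixed $a\ge3$. Constants $c,C>0$ depend at most on $a$, and $N$ is large. Logarithms are natural.

We write $B_u(t)=\operatorname{Re}\sum_j\alpha_je^{i\omega_jt}$ with $\|\alpha\|_2=\|u\|_2$, so that $|B_u|\le\sqrt N\|u\|_2$. Shifting time multiplies the $\alpha_j$ by phases. A statement that holds for all $u$ on one window therefore holds on all its translates.

Let $F_\alpha(t)=\operatorname{Re}\sum_j\alpha_je^{ijt}$. Consider root mean squares over $[0,2\pi]$, or over the points $q\delta$ with $0\le q<Q$. In either case, expanding $e^{i\eta\xi_jt}$ in a power series and using orthogonality gives

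$$\operatorname{rms}(F_\alpha)=\|\alpha\|_2/\sqrt2,\qquad \operatorname{rms}(B_u-F_\alpha)\le(e^{\pi\eta}-1)\|\alpha\|_2.\tag{A1}$$

A protocol is a finite decision tree whose leaf is the record $R$. The time bounds hold on every branch. Our estimates do not depend on the number of steps, so they extend to continuous controls by approximation. Classical randomness is free, and in the lower bounds we condition on it.

A modulation $y(t)\in[-1,1]$ has *response* $\int yf\,dt$. Pulse-width modulation realizes this response to any accuracy with $\pi$-pulses. A *shot* with response $v$ is a qubit in the state $(|0\rangle+e^{iv^TA}|1\rangle)/\sqrt2$.

We use four known results.

**(F1) Mean values [10].** If the frequencies are at least $1/2$ from zero and from each other, then every interval $I$ and unit vector $u$ satisfy $\big|\int_IB_u^2-|I|/2\big|\le2\pi$.

**(F2) Gaussian contraction.** Let $U$ be a standard Gaussian vector, and let $H=\beta U+\sqrt{1-\beta^2}\,U'$ with $U'$ standard Gaussian and independent of $(U,R)$. Then $I(H;R)\le\beta^2I(U;R)$. This is the entropy decay equivalent to Gross's inequality [11], applied to the law of $U$ given $R$.

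**(F3) Restricted norms** ([12]; [13, Lemma 12.36]). Let $\|M\|_s$ be the largest operator norm of an $s\times s$ principal submatrix of $M$. Let $X_1,\dots,X_m\in\mathbb C^n$ have entries of modulus at most one, let $s\le n$, and let $\varepsilon_j$ be independent random signs. Then

$$\mathbb E\Big\|\sum_j\varepsilon_jX_jX_j^*\Big\|_s\le C\sqrt s\,\log^2(2mn)\,\Big\|\sum_jX_jX_j^*\Big\|_s^{1/2}.$$

**(F4) Results of Ref. [1, Appendices B and C].** For frequencies separated as in (F1):

- (a) On any window of length $W\ge C$, there are functions $y_\mu$ with $\int y_\mu f=e_\mu$ and $|y_\mu|\le C/W$.
- (b) The reusable problem can be solved from $O(z^2)$ shots with independent standard Gaussian responses.
- (c) For $\gamma\le1$, one qubit solves it in time $\widetilde O(Nz^2/\sqrt{N+z^2}+N\gamma z^2)$.

Define

$$\lambda(\ell)=\sup\Big\{\int_EB_u^2\,dt:\ \|u\|_2=1,\ E\subset[0,T_0],\ |E|\le\ell\Big\}.$$

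Randomness of the spectrum enters only through the next two lemmas, whose conclusions we assume from now on.

**Lemma 1.** *With high probability, $\lambda(\ell)\le\Lambda(\ell+1/\eta)$ for all $\ell\ge1$, where $\Lambda=CL^6$.*

**Lemma 2.** *With high probability, every unit $\alpha\in\mathbb C^N$ satisfies $\int_0^{2\pi}(|F_\alpha|+|F_{i\xi\alpha}|)\,dt\ge cL^{-3}$, where $(i\xi\alpha)_j=i\xi_j\alpha_j$.*

## Appendix B. Algorithmic toolbox

We call an error *negligible* if it can be made smaller than any prescribed power of $1/(Nz)$ by increasing constants. The first subroutine combines phase unwrapping [14] with a random offset that removes bias [15].

**Lemma 3 (Unbiased readout).** *Let $\|v\|_2\le2^{j_*}$ with $j_*=O(L)$. Take $O(L)$ shots at each response $2^{-j}v$, $0\le j\le j_*$, depolarized to visibility at least $1/2$. Except with negligible probability, they yield the estimate $v^TA+e$, where $e$ is a symmetric random variable with $|e|\le\pi$. Separate calls have independent errors.*

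*Proof.* At each level, measure half the shots in $X$ and half in $Y$. By Hoeffding's inequality, the argument of $\overline X+i\overline Y$ gives the phase modulo $2\pi$ to within $1/2$, except with negligible probability. The phase at level $j_*$ has magnitude at most one, so it is unambiguous. Doubling an estimate predicts the next phase to within $1$, which selects the correct branch because $3/2<\pi$. The final error is thus the angular error $e$ at level zero.

Before measuring level zero, rotate its qubits by a common, known, uniformly random angle, and subtract that angle afterwards. Their phase is now uniform. Reflecting the phase and the $Y$ outcomes preserves the joint law and negates $e$. (If both empirical means vanish, choose the argument uniformly.) ∎

The second subroutine uses the memory-controlled, clipped modulation of Ref. [2].

**Lemma 4 (Parallel shots).** *Let $n$ and $h\ge1$ be at most polynomial in $Nz$. A module of $n+1$ qubits prepares $n$ shots, with negligible mean error, in time*

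- *$\widetilde O(\sqrt{nN})$ if the responses are independent standard Gaussian vectors;*
- *$\widetilde O(h\sqrt n)$ if they are multiples of coordinate vectors with norm at most $h$.*

*Proof.* Let $y^{(i)}$ be the combination of the functions in (F4a) with the $i$th response $v_i$. Prepare $n$ qubits in $|+\rangle$, and expose the last qubit, initially in $|0\rangle$. Controlled on the $Z$ eigenvalues $s\in\{\pm1\}^n$ of the first $n$ qubits, flip the last qubit according to the modulation $y_s=\sum_is_iy^{(i)}$, clipped to $[-1,1]$. Then return it to $|0\rangle$. Without clipping, this would apply $\exp(-\frac i2\sum_iZ_iv_i^TA)$, as required.

Over uniform $s$ and the random responses, $y_s(t)$ is subgaussian with variance proxy $V/W^2$. Here $V=CnN$ in the first case and $V=Cnh^2$ in the second. For $W=C\sqrt{VL}$, the part removed by clipping has negligible mean square. Since $|B_A|\le\sqrt N$, so does the phase error, and its mean square bounds the squared error of the state. ∎

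## Appendix C. Protocols

### 1. Stroboscopic storage

**Proposition 1.** *For $\eta\le1/10$ and $\gamma\le1$, storage solves the reusable problem in time $\widetilde O(\sqrt Nz+N\eta z^2+\gamma z^2)$.*

*Proof.* Let $n=\lfloor\min\{\sqrt Nz,\,1/\eta,\,N/(2\gamma)\}\rfloor$. A round starts at some time $t_0$ and lasts $2\pi n$. For $0\le q<Q$, slot $q$ is the union over $0\le p<n$ of the intervals $t_0+2\pi p+[q\delta,(q+1)\delta)$. Let $v_q$ be the integral of $f$ over this slot. Then $v_q^Tu=\operatorname{Re}\sum_j\alpha_jd_je^{i\omega_jq\delta}$, where

$$d_j=e^{i\omega_jt_0}\int_0^\delta e^{i\omega_jt}\,dt\ \sum_{p<n}e^{2\pi ip\eta\xi_j}.$$

The integral has modulus at least $0.9\delta$, since $\omega_j\delta\le1$. The sum has modulus at least $2n/\pi$, since $n\eta|\xi_j|\le1/2$. Hence $|d_j|\ge n\delta/2$. Applying Eq. (A1) with $1/\sqrt2-(e^{\pi/10}-1)>1/3$ gives

$$\sum_qv_qv_q^T\succeq\frac{Qn^2\delta^2}{36}\,\mathbb 1\succeq\frac{cn^2}{N}\,\mathbb 1.\tag{C1}$$

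Assign $m=O(L^2)$ qubits to each slot. Divide the slot into very short pieces, and expose each qubit for a fraction $2^{-j}/m$ of every piece, where $j$ is its level in Lemma 3. Its response is arbitrarily close to $2^{-j}v_q/m$. Its exposure is at most $n\delta$, so its visibility is at least $e^{-\gamma n\delta}>1/2$. Lemma 3 therefore estimates each $v_q^TA$ with an independent symmetric error of size at most $\pi m$.

Run $n'$ rounds and estimate $A$ by least squares. By Eq. (C1), the error in any unit direction has mean zero and variance at most $Cm^2N/(n'n^2)$, apart from the negligible failure event. Taking $n'=\lceil Cm^2Nz^2/n^2\rceil$ suffices by Chebyshev's inequality. The total time is $2\pi nn'=\widetilde O(n+Nz^2/n)$. ∎

### 2. Upper bounds in Theorems 1–3

The reusable problem can be solved from $O(z^2)$ Gaussian shots, by (F4b). It can also be solved from $\widetilde O(N)$ coordinate shots of norm $O(z)$, by applying Lemma 3 to each $v=20z\,e_\mu$ and using Chebyshev's inequality.

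For $b\ge2$, run either list in batches of at most $b-1$ shots using Lemma 4. The times are $\widetilde O(\sqrt Nz+\sqrt Nz^2/\sqrt b)$ and $\widetilde O(\sqrt Nz+Nz/\sqrt b)$. The smaller is

$$\widetilde O\big(\sqrt Nz+Nz^2/\sqrt{b(N+z^2)}\big).\tag{C2}$$

For $b=1$, the same bound follows from (F4c). This proves the upper bound in Theorem 3.

Taking the better of Eq. (C2) and Proposition 1 gives Eq. (1). Taking the better of (F4c) and Proposition 1 gives Eq. (2). When $\eta>1/10$, the first option already suffices in both cases.

### 3. Upper bound in Theorem 4

Let $\Gamma(W)=\min_{\|u\|_2=1}\int_0^W|B_u|\,dt$. By translation invariance, $\Gamma$ is superadditive. The responses available on a window of length $W$ form a compact convex set with support function $u\mapsto\int|B_u|$. This set therefore contains the ball of radius $\Gamma(W)$.

If $\Gamma(W)\ge\pi z$, Lemma 3 with $v=\pi zK$ solves the matched problem in time $\widetilde O(W)$. By (F4a), $W=O(\sqrt Nz)$ always suffices. We improve on this in two cases.

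*Case $\eta z\ge cL^{-9}$.* Let $W_1=16\Lambda/\eta\le T_0$, and fix a unit vector $u$. By (F1), $W_1/4\le\int_0^{W_1}B_u^2\le W_1$. The set where $|B_u|>4\sqrt\Lambda$ thus has measure at most $W_1/(16\Lambda)=1/\eta$. By Lemma 1, it contributes at most $2\Lambda/\eta=W_1/8$ to the integral. The complement contributes at least $W_1/8$, so

$$\Gamma(W_1)\ge W_1/(32\sqrt\Lambda).$$

Superadditivity gives $\Gamma(W)\ge\pi z$ for some $W=\widetilde O(z+1/\eta)=\widetilde O(z)$.

*Case $\eta z<cL^{-9}$.* Let $h$ be a positive multiple of $2\pi$ with $\eta h\le c'L^{-3}$, where $c'$ is small. Fix a unit vector $u$ and a time $t_0$, and let $\alpha$ be the coefficients of $B_u(t_0+\cdot)$. Shifting by $h$ multiplies $\alpha_j$ by $e^{i\eta\xi_jh}$. By Eq. (A1) and Taylor's theorem, the relations

$$B_u(t_0+t)=F_\alpha(t)+O(\eta),\qquad \frac{B_u(t_0+h+t)-B_u(t_0+t)}{\eta h}=F_{i\xi\alpha}(t)+O(\eta h)$$

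hold in $L^2[0,2\pi]$. Lemma 2 now implies

$$\int_0^{2\pi}\big(|B_u(t_0+t)|+|B_u(t_0+h+t)|\big)\,dt\ge cL^{-3}\eta h.$$

Summing over $t_0=0,2\pi,\dots,h-2\pi$ gives $\Gamma(2h)\ge cL^{-3}\eta h^2$. Choose $h$ of order $\sqrt{L^3z/\eta}$, so that $\Gamma(2h)\ge\pi z$. The condition on $\eta h$ holds if the constant separating the two cases is small enough. This proves Eq. (3). ∎

## Appendix D. Lower bounds

### 1. Information acquired by a modular protocol

We divide the exposures of each module into *segments* by placing *cuts*, using any rule that depends only on the record so far. Exposures may be subdivided for this purpose. A cut is *free* if the module's state just after it is determined by the record, as it is after a handover. All other cuts are *paid*.

**Proposition 2.** *Let $A\sim\mathcal N(0,\sigma^2\mathbb 1)$. Suppose that the exposure set $E$ of every segment satisfies $\int_EB_u^2\le\lambda$ for all unit $u$. Let $J$ be the number of paid cuts, and allow at most $G$ two-qubit gates between modules. Then*

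$$I(A;R)\le2b\log2\ \mathbb E[J]+2G\log16+\sigma^2\lambda\,T_{\rm int}.\tag{D1}$$

*Proof.* An exposure at node $v$ of the tree occupies an interval $I_v$ of length $\tau_v$. It applies $e^{-i\phi_vZ/2}$, where $\phi_v=g_v^TA$ and $g_v=\int_{I_v}f$. Let $A'=A+x$, where $x$ is an independent copy of $A$. We will construct a predictor for $R$ from $A'$.

*Step 1: erase the memory at the cuts.* We use a standard device from quantum advice and time-space tradeoffs [16, 17]. Replace every gate between modules by complete depolarization of its two qubits. At every paid cut, reset the module to the maximally mixed state.

Any two-qubit channel is at most $16$ times complete depolarization in the completely positive order. Any $b$-qubit state $\rho$ satisfies $\rho\preceq2^b(\mathbb 1/2^b)$. Writing $p(R|\phi)$ for the law of the record in the modified protocol, we obtain

$$P(R|A)\le16^G\,2^{bJ(R)}\,p(R|\phi).\tag{D2}$$

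Given the record, the state of the modified protocol is a product over the modules and the readout computer. The normalized state of a module depends only on the phases in its current segment.

*Step 2: complete the perturbation to white noise.* For real coefficients $c_v$ on one segment, Cauchy–Schwarz and the hypothesis give $\|\sum_vc_vg_v\|_2^2\le\lambda\sum_vc_v^2\tau_v$. Hence the matrix

$$\Sigma_{vv'}=\sigma^2\big(\lambda\tau_v\mathbf 1_{v=v'}-g_v^Tg_{v'}\big)$$

is positive semidefinite on every segment of every branch.

Construct a centered Gaussian family $(\zeta_v)$ on the tree, independent of $(A,x,R)$, with covariance $\Sigma$ on each segment. To do so, proceed from the root and sample $\zeta_v$ from its conditional law given the earlier values in its segment. These earlier nodes are determined by $v$, so the construction is consistent across branches.

Set $\theta_v=g_v^Tx+\zeta_v$. On each segment, the $\theta_v$ are independent with variances $\sigma^2\lambda\tau_v$. They may be correlated across segments. Let $\theta'$ be an independent copy of the entire family $\theta$.

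*Step 3: pass to complex phases.* Define $p(R|\phi)$ for complex $\phi$ by letting each exposure act as $\rho\mapsto V\rho V^\dagger$ with $V=e^{-i\phi_vZ/2}$. Expanding in Kraus operators shows that $p(R|\cdot)$ is a finite sum of squared moduli of entire functions. Its logarithm is therefore subharmonic on every complex line.

The law of $\theta+i\theta'$ is invariant under multiplication by a phase. Averaging the submean inequality over circles gives, for fixed $A$ and $R$ with $P(R|A)>0$,

$$\log p(R|\phi)\le\mathbb E_{\theta,\theta'}\log p(R|\phi+\theta+i\theta').\tag{D3}$$

In particular, the probability on the right is almost surely positive.

*Step 4: normalize.* Run the modified protocol with these complex phases, renormalizing the state after each exposure. This defines a probability distribution $q$ on the leaves. Since $\phi_v+\theta_v=g_v^TA'+\zeta_v$, the distribution $q$ depends only on $(A',\zeta,\theta')$.

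Let $\rho_v$ be the normalized state of the module just before exposure $v$. Then

$$p(R|\phi+\theta+i\theta')=q(R)\prod_vn_v,\qquad n_v=\operatorname{tr}\big(\rho_v\,e^{\theta'_vZ}\big),$$

where the product runs over the exposures on the branch $R$.

For fixed $A$ and $R$, the state $\rho_v$ depends only on earlier phases in the same segment. By Step 2, it is independent of $\theta'_v$. Therefore

$$\mathbb E[n_v\mid\rho_v]=\mathbb E\cosh\theta'_v=e^{\sigma^2\lambda\tau_v/2}.$$

Jensen's inequality gives $\mathbb E\log n_v\le\sigma^2\lambda\tau_v/2$. Combining this with Eqs. (D2) and (D3), and averaging over $A$ and $R$,

$$\mathbb E\log P(R|A)\le\mathbb E\log q(R)+b\log2\ \mathbb E[J]+G\log16+\tfrac12\sigma^2\lambda T_{\rm int}.$$

*Step 5: remove the conditioning.* The pair $(\zeta,\theta')$ is independent of $(A',R)$. By Gibbs' inequality, $\mathbb E\log q(R)$ is at most the expected log-probability of $R$ under its true conditional law given $A'$. Thus $I(A;R\mid A')$ is at most half the right side of Eq. (D1).

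Finally, $I(A;R)=I(A';R)+I(A;R\mid A')$, and (F2) gives $I(A';R)\le\frac12I(A;R)$. These quantities are finite because the tree is finite. Hence $I(A;R)\le2I(A;R\mid A')$. ∎

### 2. Information required by the task

The next lemma is a Gaussian version of the hidden-bias argument of Ref. [1].

**Lemma 5.** *Suppose a protocol solves the reusable problem. Alternatively, suppose $z\ge6\sqrt N$ and it estimates all amplitudes to error $\epsilon$ with probability $0.9$. Then for some $\sigma$ with $\sigma^{-2}=\Theta(N+z^2)$, the prior $A\sim\mathcal N(0,\sigma^2\mathbb 1)$ gives $I(A;R)\ge c\,\sigma^2Nz^2$.*

*Proof.* Let $d=2N$, $\sigma=\min\{\epsilon,1/(2\sqrt d)\}$ and $\beta=48\epsilon/(\sigma\sqrt d)\le1$. Write $A=\sigma U$, let $H$ be as in (F2), and set $K=H/(2\sqrt d)$. With probability $1-o(1)$ we have $\|A\|_2\le1$, $\|K\|_2\le1$ and $\|U\|_2^2\ge d/2$. On this event, the first term of

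$$K^TA=\frac{\sigma\beta\|U\|_2^2}{2\sqrt d}+\frac{\sigma\sqrt{1-\beta^2}\,U^TU'}{2\sqrt d}$$

is at least $12\epsilon$. The second term has variance at most $\epsilon^2/4$, so its magnitude exceeds $4\epsilon$ with probability at most $1/64$. If $H$ is instead independent of $(A,R)$, the same variance bound applies to all of $K^TA$.

Comparing the protocol's estimate with $6\epsilon$ thus distinguishes the joint law of $(H,R)$ from the product of its marginals, with error at most $1/8$ under each. Pinsker's inequality gives $I(H;R)\ge2(3/4)^2>1$. By (F2), $I(A;R)\ge\beta^{-2}=\sigma^2dz^2/48^2$.

For the second task, take $\sigma=2\epsilon$. Again $\|A\|_2\le1$ with probability $1-o(1)$, so all estimates are accurate with probability at least $0.8$. If $R$ were independent of $A$, this probability would be at most $(2\epsilon/(\sigma\sqrt{2\pi}))^d=(2\pi)^{-N}$. Data processing gives $I(A;R)\ge0.8N\log(2\pi)-\log2\ge N$. ∎

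Note that $\sigma^2Nz^2=\Theta(\min\{N,z^2\})$. If $G\le c\min\{N,z^2\}$ for a small enough $c$, Proposition 2 and Lemma 5 therefore give

$$\lambda\,T_{\rm int}+b(N+z^2)\,\mathbb E[J]\ge cNz^2.\tag{D4}$$

### 3. Lower bounds in Theorems 1–3

*The term $\sqrt Nz$.* Regard the whole apparatus as one module with no cuts. By (F1), we may take $\lambda=T_{\rm wall}/2+2\pi$. Equation (D4) gives $T_{\rm wall}\ge c\sqrt Nz$.

*Theorem 1.* We may assume $T_{\rm wall}\le T_0$. Cut each module whenever its cumulative exposure reaches a multiple of $\ell=\sqrt{b(N+z^2)}$. Then $J\le T_{\rm int}/\ell$, and Lemma 1 allows $\lambda=\Lambda(\ell+1/\eta)$. Equation (D4) gives

$$T_{\rm int}\ge\frac{cNz^2}{\Lambda\big(\sqrt{b(N+z^2)}+1/\eta\big)}.$$

This proves the lower bound and its three extensions.

*Theorem 3.* Cut the module whenever the wall-clock time reaches a multiple of $\ell=\sqrt{k(N+z^2)}$. Then $J\le T_{\rm wall}/\ell$, and (F1) allows $\lambda=\ell/2+2\pi$. Equation (D4) gives $T_{\rm wall}\ge cNz^2/\ell$.

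*Theorem 2.* Assume $\gamma>0$ and $T_{\rm wall}\le T_0$. A noisy exposure of length $\tau$ is a noiseless one followed, with probability $1-e^{-\gamma\tau}$, by replacement of the qubit with $\mathbb 1/2$. Add these replacement events to the record, which can only increase its information. Since $b=1$, each replacement is a free cut.

Divide each module's cumulative exposure into blocks of length $\ell$. Place a paid cut at the end of a block only if no replacement occurred within it. Every segment then has exposure at most $2\ell$.

On any branch, at most $2T_{\rm int}/\ell$ blocks reach their midpoint. Given the past, each of them goes on to a paid cut with probability at most $e^{-\gamma\ell/2}$. Hence $\mathbb E[J]\le2T_{\rm int}e^{-\gamma\ell/2}/\ell$, and Eq. (D4) gives

$$T_{\rm int}\ge\frac{cNz^2}{\lambda(2\ell)+(N+z^2)e^{-\gamma\ell/2}/\ell}.$$

For $\ell=\min\{\sqrt{N+z^2},4L/\gamma\}$, the second term in the denominator is at most $\ell$. Lemma 1 then yields the last term of Eq. (2). For $\ell=4L/\gamma$, the trivial bound $\lambda(2\ell)\le2N\ell$ yields $T_{\rm int}\ge c\gamma z^2/L$. ∎

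### 4. Lower bounds in Theorem 4

Fix a unit template $K$. A successful protocol distinguishes $A=0$ from $A=3\epsilon K$ with total variation distance at least $0.8$. The hybrid argument of Ref. [1, Appendix G] bounds this distance, for arbitrary memory, by $\frac{3\epsilon}2\,\mathbb E_{A=0}\int_E|B_K|$, where $E$ is the set of all exposure times. Some branch therefore satisfies

$$\int_E|B_K|\,dt\ge z/2.\tag{D5}$$

Write $T=T_{\rm wall}$. By Cauchy–Schwarz and (F1), we have $T\ge cz$ and $T\ge2\pi$. If $\eta\ge1/z$ and $T\le T_0$, Cauchy–Schwarz and Lemma 1 instead give $T_{\rm int}\ge cz/\Lambda$.

Now choose the Fejér template of Ref. [1]. It has only cosine coefficients $K_j$ and satisfies $\int_0^{2\pi}|\sum_jK_j\cos jt|\,dt\le C/\sqrt N$. Its waveform obeys

$$\partial_\eta B_K(t)=-t\sum_jK_j\xi_j\sin\omega_jt.$$

By (F1), this derivative has $L^1[0,T]$ norm at most $CT^2$ at every detuning up to $1/2$. Integrating from zero detuning and using Eq. (D5), we find $z\le CT/\sqrt N+C\eta T^2$. Thus $T\ge c\min\{\sqrt Nz,\sqrt{z/\eta}\}$. ∎

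## Appendix E. Deferred proofs

### 1. Proof of Lemma 1

Fix $1\le\ell\le T_0$ and let $s=\lceil\ell/\delta\rceil$. Define independent vectors $X_j=(e^{i\omega_jq\delta})_{0\le q\le\lceil T_0/\delta\rceil}$, and let $\mu=\|\sum_jX_jX_j^*\|_s$. Equivalently, $\mu$ is the largest sum of $|\sum_j\alpha_je^{i\omega_jt}|^2$ over $s$ of the grid points $t=q\delta$, for unit $\alpha$.

For a vector $x$, put $\hat x(\omega)=\sum_qx_qe^{-i\omega q\delta}$, which has period $Q$. The ranges of the $\omega_j$ are disjoint intervals of length $\eta$ in $[0,Q]$. Parseval's identity gives

$$\mathbb E\sum_j|\langle X_j,x\rangle|^2\le\frac1\eta\int_0^Q|\hat x(\omega)|^2\,d\omega=\frac Q\eta\|x\|_2^2.$$

Symmetrization, (F3) and Jensen's inequality now give $\mathbb E\mu\le Q/\eta+CL^2\sqrt{s\,\mathbb E\mu}$. Hence $\mathbb E\mu\le2Q/\eta+CL^4s$.

Let $E\subset[0,T_0]$ have measure at most $\ell$. For $t\in[0,\delta)$, let $s_t$ count the points $t+q\delta$ in $E$, so that $\int_0^\delta s_t\,dt=|E|$. The offset $t$ can be absorbed into $\alpha$. Splitting the points into groups of $s$ gives, for every unit $u$,

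$$\int_EB_u^2\le\int_0^\delta\mu\,(1+s_t/s)\,dt\le2\delta\mu.$$

Therefore $\mathbb E\lambda(\ell)\le CL^4(\ell+1/\eta)$.

Sum the ratios $\lambda(\ell)/(\ell+1/\eta)$ over $\ell=T_0$ and the $O(L)$ powers of two below it. The sum has mean at most $CL^5$. By Markov's inequality, it is at most $CL^6$ with probability at least $1-1/L$. Monotonicity extends the bound to all $\ell\ge1$. ∎

### 2. Proof of Lemma 2

The argument rests on the fact that a random Fourier multiplier spreads out sparse vectors, as in random convolution [18].

Let $w_j=Q^{-1/2}(e^{ijq\delta})_{0\le q<Q}$ and $s=\lfloor Q/\log^6N\rfloor$. Define

$$M_1=\sum_j\xi_j\,w_jw_j^*,\qquad M_2=\sum_j\big(\tfrac1{12}-\xi_j^2\big)\,w_jw_j^*.$$

Each matrix has operator norm at most one, and its coefficients $m_j$ are independent, centered and bounded by one. Symmetrize and apply (F3) to the vectors $\sqrt{Q|m_j|}\,w_j$. For $i=1,2$, this gives

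$$\mathbb E\|M_i\|_{2s}\le C\sqrt{s/Q}\,\log^2N\le C/\log N.$$

With high probability, both restricted norms are at most $10^{-3}$.

For unit $\alpha$, let $x$ and $x'$ list the values of $Q^{-1/2}F_\alpha$ and $Q^{-1/2}F_{i\xi\alpha}$ at the points $q\delta$. Both have norm at most one. Moreover, $\langle w_j,x\rangle=\alpha_j/2$ and $\langle w_j,x'\rangle=i\xi_j\alpha_j/2$. Writing $S=\sum_j\xi_j^2|\alpha_j|^2$, we have

$$|\langle x',M_1x\rangle|+|\langle x,M_2x\rangle|=\tfrac14S+\tfrac14\big|\tfrac1{12}-S\big|\ge\tfrac1{48}.\tag{E1}$$

Suppose that $\|x\|_1+\|x'\|_1\le10^{-3}\sqrt s$. Keeping only the $s$ largest entries of either vector then changes it by at most $10^{-3}$ in Euclidean norm. The truncated vectors are jointly supported on at most $2s$ coordinates. Each term on the left of Eq. (E1) is therefore at most $3\times10^{-3}$, a contradiction.

Hence $\|x\|_1+\|x'\|_1>10^{-3}\sqrt s$ for every unit $\alpha$. The same holds on every shifted grid $t+q\delta$. Integrating over $t\in[0,\delta)$ gives

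$$\int_0^{2\pi}\big(|F_\alpha|+|F_{i\xi\alpha}|\big)\,dt\ge10^{-3}\,\delta\sqrt{Qs}\ge cL^{-3}.\qquad∎$$
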